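# On the largest radius of convergence attainable with one derivative per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of the Modified Newton method uses one derivative and $m$ function values. Let $F$ be a self-mapping of a real Hilbert space such that, on the whole space, $\|F'(x)^{-1}\|\le\beta$ and $F'$ is $L$-Lipschitz. By a theorem of Măruşter, the iterates remain in the initial ball about the solution and converge if its radius is at most $(\sqrt3-1)/(\beta L)$. We determine how far this radius can be enlarged by any deterministic method without memory that uses the same amount of information. If $m\ge2$ and the dimension is at least a constant multiple of $m$, the best radius is $\sqrt{\log m}/(\beta L)$, up to absolute constant factors. It is attained by a method of order at least $m+1$. If in addition $\beta\|F'(x)\|\le\kappa$, with $\kappa$ above an absolute constant, then $\sqrt{\log m}$ is replaced by $\sqrt{\log m}+\kappa^{-1}\log m$.

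**AMS Subject Classification (2020).** 65J15; 65H10; 65Y20; 47J25

**Keywords.** modified Newton method; radius of convergence; optimal method; lower bound

## 1 Introduction

The Modified Newton method, due to Shamanskii [16], keeps the derivative fixed during $m$ consecutive corrections. Its iteration function is

$$y_1=x,\qquad y_{k+1}=y_k-F'(x)^{-1}F(y_k),\quad k=1,\dots,m,\qquad T(x)=y_{m+1}.\tag{1.1}$$

Each additional value of $F$ raises the guaranteed order by one. We ask what these values can do for the radius of convergence.

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathcal H$ be Fréchet differentiable. We assume that

1. $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le\beta$ for all $x\in\mathcal H$;
2. $F'$ is $L$-Lipschitz continuous on $\mathcal H$.

By the Hadamard–Lévy theorem (see [15]), such an $F$ is a diffeomorphism of $\mathcal H$ onto itself. Hence $F^{-1}$ is $\beta$-Lipschitz and $F$ has exactly one zero $p$. For $1\le\kappa\le\infty$, let $\mathcal F_\kappa$ be the class of these mappings for which also $\beta\|F'(x)\|\le\kappa$ everywhere. Thus $\mathcal F_\infty$ is defined by conditions 1 and 2 alone.

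Call $\alpha>0$ *admissible* for a method on $\mathcal F_\kappa$ if, for every $F\in\mathcal F_\kappa$ and every $r\le\alpha/(\beta L)$, each sequence $x_{n+1}=T(x_n)$ starting in the closed ball $B(p,r)$ remains in that ball and converges to $p$.

Măruşter [9] worked with conditions 1 and 2 on a convex set containing a sufficiently large ball about $p$. His theorem shows that $\sqrt3-1$ is admissible for (1.1), whatever the value of $m$. He compared this with the estimates of Hernández-Verón and Romero [8] and of Cătinaş [4]. Argyros, Argyros, Shakhno and Yarmola [1] later enlarged the ball by using center and restricted Lipschitz conditions.

No analysis of (1.1) can give an admissible constant that grows without bound. Indeed, let $F(0)=0$ and $F'(t)=\max\{3-|t|,1\}$ on the real line, so that $\beta=L=1$. Starting from $x=2$, the points $y_k$ alternate between $2$ and $-2$. We therefore allow the information to be used in any way.

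An *$m$-point method* is a deterministic rule which, given $x$ and the operator $F'(x)$, evaluates $F$ at no more than $m$ successively chosen points and returns a point $T(x)$. The rule may depend on $\beta$, $L$ and $\kappa$, but not on earlier iterations. Let $\alpha_m^*(\kappa)$ be the supremum of the numbers admissible on $\mathcal F_\kappa$ for some $m$-point method.

Traub and Woźniakowski [18] studied how the radius depends on the amount of information for iterations based on higher derivatives. Yudin and Gasnikov [19] bound from below the number of derivative evaluations of Gauss–Newton-type methods, in terms of the initial residual. For linear systems, an orthogonal matrix is known to be hard to invert from matrix–vector products alone; see Nachtigal, Reddy and Trefethen [10] and Dereziński, Epperly and Meyer [5]. Linear examples do not settle our question, since $F'(x)$ reveals the whole matrix.

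We prove that there are absolute constants $c,C,n_0>0$ such that

$$c\sqrt{\log m}\le\alpha_m^*(\infty)\le C\sqrt{\log m}\qquad\text{if } m\ge2\text{ and }\dim\mathcal H\ge n_0m.$$

Under the same assumptions, and for $\kappa$ above an absolute constant, $\alpha_m^*(\kappa)$ has the order $\sqrt{\log m}+\kappa^{-1}\log m$. So the constant $\sqrt3-1$ can be replaced by an arbitrarily large $\alpha$, in every dimension, without further derivatives and without loss of order. In high dimension the price on $\mathcal F_\infty$ is $\exp(\Theta(\alpha^2))$ function values per step. Most of the paper is devoted to the example showing that this price must be paid.

## 2 Preliminaries

Throughout, $C$ denotes absolute constants which may change from line to line. Rescaling the argument and the values of $F$ gives $\beta$ and $L$ any prescribed positive values. It changes neither $\kappa$ nor distances measured in units of $1/(\beta L)$.

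In the first two lemmas $F\in\mathcal F_\kappa$ and $\beta=L=1$, so that

$$\|F(z+w)-F(z)-F'(z)w\|\le\tfrac12\|w\|^2.\tag{2.1}$$

The first lemma solves a linear system with $F'(z)$ when only $F'(x)$ is known. It combines residual correction along a path of operators (compare [14]) with the difference quotients of Jacobian-free methods [3].

**Lemma 2.1.** *Suppose that $F'(x)$ is known, and let $J\ge8\|z-x\|$ be a positive integer. For any $b\in\mathcal H$, at most $2^{J+1}$ values of $F$ suffice to compute $w$ with*
$$\|w-F'(z)^{-1}b\|\le\tfrac14\|F'(z)^{-1}b\|.$$

*Proof.* Put $z_j=x+j(z-x)/J$, $B_j=F'(z_j)$ and
$$\Delta_j(w)=16\|w\|\Big(F\Big(z_j+\frac{w}{16\|w\|}\Big)-F(z_j)\Big),\qquad\Delta_j(0)=0.$$
By (2.1), $\|\Delta_j(w)-B_jw\|\le\|w\|/32$. Define
$$A_0(b)=B_0^{-1}b,\qquad A_{j+1}(b)=A_j(b)+A_j\big(b-\Delta_{j+1}(A_j(b))\big).$$
Evaluating $A_{j+1}$ takes two evaluations of $A_j$ and two values of $F$. Hence $A_j$ costs at most $2^{j+1}-2$ values.

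We show by induction that $\|A_j(b)-B_j^{-1}b\|\le\frac14\|B_j^{-1}b\|$ for all $b$. Assume this for $j$. Since $\|B_j^{-1}b-B_{j+1}^{-1}b\|\le\frac18\|B_{j+1}^{-1}b\|$, we have
$$\|A_j(b)-B_{j+1}^{-1}b\|\le q\|B_{j+1}^{-1}b\|\quad\text{for all }b,\qquad q=\tfrac{13}{32}.$$
Let $w^*=B_{j+1}^{-1}b$ and $w_1=A_j(b)$. Then $B_{j+1}^{-1}(b-\Delta_{j+1}(w_1))=w^*-w_1+\delta$, where $\|\delta\|\le(1+q)\|w^*\|/32$. Therefore
$$\|A_{j+1}(b)-w^*\|\le q\|w^*-w_1+\delta\|+\|\delta\|\le\Big(q^2+\frac{(1+q)^2}{32}\Big)\|w^*\|\le\tfrac14\|w^*\|.$$
Take $w=A_J(b)$. □

The next lemma locates the classical Newton path [6].

**Lemma 2.2.** *Let $R\ge1$, $\|x-p\|\le R$ and $z(t)=F^{-1}((1-t)F(x))$ for $0\le t\le1$. Then*
$$\|z(t)-x\|\le\min\{2R^2,\kappa R\},\qquad\|z'(t)\|\le5R^4.$$

*Proof.* Let $x_t=x+t(p-x)$. Expanding $F(x)$ and $F(p)$ about $x_t$ by (2.1) gives $\|F(x_t)-(1-t)F(x)\|\le t(1-t)R^2/2$. Since $F^{-1}$ is 1-Lipschitz, $\|z(t)-x\|\le R+R^2/8\le2R^2$. Also $\|z(t)-x\|\le\|F(x)\|\le\kappa R$. Finally,
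$$\|z'(t)\|\le\|F'(z(t))^{-1}F'(x)\|\,\|F'(x)^{-1}F(x)\|\le(1+2R^2)(R+\tfrac12R^2)\le5R^4.\qquad\square$$

The remaining lemmas prepare the example. Let $E$ be the real space $\ell^2(\mathbb Z)$, with basis $(e_i)$ and unit sphere $\mathbb S$. Let $V_k$ be the closed span of $\{e_i:i\le k\}$ and let $Se_i=e_{i+1}$. For $\sigma\ge0$ put
$$K_\sigma=\log(I-\theta S)-\log(I-\theta S^*),\qquad\theta=1-\exp(-\sigma).$$
The operator $K_\sigma$ is skew-adjoint, so $\exp K_\sigma$ is orthogonal. Moreover, $K_0=0$.

**Lemma 2.3.** *(a) The operator $K_\sigma$ and its first two derivatives in $\sigma$ have norm at most $4$.*

*(b) $(\exp K_\sigma)V_k\subset V_{k+1}$ for all $k$.*

*(c) If $N\ge0$ is an integer and $D\ge\log(2N+2)$, there are unit vectors $b\in V_0$ and $v_0\perp V_N$ with $\langle\exp(-K_D)b,v_0\rangle\ge\frac12$.*

*Proof.* (a) The Fourier symbol of $K_\sigma$ is $2i\operatorname{Im}\log(1-\theta\xi)$, $|\xi|=1$, which has modulus at most $\pi$. Put $\omega=(1-\theta)\xi/(1-\theta\xi)$. Then $|\omega|\le1$, $\partial_\sigma\log(1-\theta\xi)=-\omega$ and $\partial_\sigma\omega=\omega^2-\omega$.

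(b) We have $\exp K_\sigma=(I-\theta S)(I-\theta S^*)^{-1}$, and the second factor preserves $V_k$.

(c) Take $\sigma=D$ and $b=\sqrt{1-\theta^2}\sum_{i\ge0}\theta^ie_{-i}$. Then $\exp(-K_D)b=\sqrt{1-\theta^2}\sum_{i\ge0}\theta^ie_i$. For $v_0=S^{N+1}\exp(-K_D)b$, the scalar product equals $\theta^{N+1}\ge1-(N+1)\exp(-D)\ge\frac12$. □

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. A mapping is of class $C_b^\infty$ if it is bounded and has bounded derivatives of every order. Mappings on $\mathbb S$ are extended to $\frac12<\|a\|<2$ so as to be constant on rays.

The next lemma is a smooth form of the Lipschitz contractibility of the Hilbert sphere, which is due to Nowak [13] and to Benyamini and Sternfeld [2].

**Lemma 2.4.** *There are orthogonal operators $\Gamma(t,a)$ on $E$, for $t\in\mathbb R$ and $a\in\mathbb S$, such that*
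$$\Gamma(t,a)=I\ \ (t\le\tfrac13),\qquad\Gamma(t,a)=\Gamma(1,a)\ \ (t\ge\tfrac23),\qquad\Gamma(1,a)e_0=a,$$
*and $\Gamma-I$ is a $C_b^\infty$ mapping into the Hilbert–Schmidt operators.*

*Proof.* In this proof only, number the basis by $0,1,2,\dots$, keeping $e_0$ first. Put
$$\mu_k=\sum_{i\le k}a_i^2,\qquad n(a)=(0,\mu_0a_0,\mu_1a_1,\dots).$$
The mapping $n$ is a continuous cubic polynomial. On $\mathbb S$, with $\mu_{-1}=0$,
$$\|n(a)\|^2=\sum_k\mu_k^2(\mu_k-\mu_{k-1})\ge\int_0^1\mu^2\,d\mu=\tfrac13.$$
So $\nu=n(a)/\|n(a)\|$ is a $C_b^\infty$ function of $a$, and $\nu\perp e_0$.

Let $k$ be the first index with $\mu_k\ge\frac14$. The coordinates $0,\dots,k$ of $a$ form a vector of norm at least $\frac12$. Those of $\nu$ form a vector of norm at most $\sqrt3/8$. Hence $\|a-\nu\|\ge\frac14$.

Let $H_w=I-2w\otimes w/\|w\|^2$. For unit vectors $b,c$ with $\|b+c\|\ge\frac14$, put $\mathcal R_t(b,c)=H_{b+\chi(t)c}H_b$. This equals $I$ for $t\le\frac13$ and sends $b$ to $c$ for $t\ge\frac23$. The denominators stay away from zero, because
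$$\|b+\tau c\|^2=(1-\tau)^2+\tau\|b+c\|^2\ge\tfrac1{32},\qquad0\le\tau\le1.$$
Take $\Gamma(t,a)=\mathcal R_t(-\nu,a)\,\mathcal R_t(e_0,-\nu)$. □

We would like to pass from $I$ to $\exp K_D$ along a distance of order $D$. The mapping $(\sigma,w)\mapsto(\exp K_\sigma)w$ is unsuitable, since its second derivative grows with $\|w\|$. We replace the linear action of the orthogonal group by an action with bounded orbits. The construction uses the parallel transport map studied by Terng and Thorbergsson [17].

**Lemma 2.5.** *There are a real Hilbert space $X$ and mappings $h_\rho:X\to\mathbb S$ and $\Phi_{\rho,U}:X\to X$, defined for $\rho\ge1$ and orthogonal $U$ on $E$, with the following properties.*

*(a) $\Phi_{\rho,I}$ is the identity, $\Phi_{\rho,U}\circ\Phi_{\rho,U'}=\Phi_{\rho,UU'}$ and $h_\rho\circ\Phi_{\rho,U}=Uh_\rho$.*

*(b) $\Phi_{\rho,U}(u)$ depends on $U$ only through the vector $Uh_\rho(u)$.*

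*(c) The mapping $\varphi(\rho,u,K)=\Phi_{\rho,\exp K}(u)-u$, where $K$ is bounded and skew-adjoint, is $C^\infty$. For $\|K\|\le4$,*
$$\|\partial_{(\rho,u)}^i\partial_K^l\varphi\|\le C\rho^{1-i},\qquad 0\le i+l\le2.$$

*(d) If $\rho$ is a power of $2$, then $h_\rho$ is $1/\rho$-Lipschitz, and every $b\in\mathbb S$ equals $h_\rho(u)$ for some $u$ with $\|u\|\le C\rho$.*

*Proof.* Let $\mathfrak g$ be the Hilbert space of skew-adjoint Hilbert–Schmidt operators on $E$, and let $X=L^2((0,\infty);\mathfrak g)$. For $u\in X$, let $g_u$ solve $g'=gu$, $g(0)=I$. Each $g_u(t)$ is orthogonal. With $\tilde w=g_uwg_u^{-1}$, variation of constants gives
$$g_{u+w}(t)=\Big(I+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<t}\tilde w(t_1)\cdots\tilde w(t_k)\,dt_1\cdots dt_k\Big)g_u(t).$$
Since $\int_0^t\|\tilde w\|\le\sqrt t\,\|w\|$, the mapping $u\mapsto g_u(t)$ is $C^\infty$ in operator norm, and
$$\|\partial_u^kg_u(t)\|\le t^{k/2}.\tag{2.2}$$

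Let $\gamma$ be a smooth path of orthogonal operators with $\gamma(0)=I$ and $\gamma^{-1}\gamma'\in X$. Put
$$\gamma*u=u+g_u^{-1}\gamma^{-1}\gamma'g_u.$$
Differentiation shows that $g_{\gamma*u}=\gamma g_u$. Since $g_u$ determines $u$, it follows that $\gamma_1*(\gamma_2*u)=(\gamma_1\gamma_2)*u$.

For $2^j\le\rho\le2^{j+1}$, where $j\ge0$, put $g_0=g_u(4^{-j})$, $g_1=g_u(4^{-j-1})$ and
$$h_\rho(u)=g_0\,\Gamma\big(2^{-j}\rho-1,\ g_0^{-1}g_1e_0\big)e_0.$$
This equals $g_0e_0$ for $\rho$ near $2^j$ and $g_1e_0$ for $\rho$ near $2^{j+1}$. The definitions on adjacent intervals therefore join smoothly. With $a=h_\rho(u)$, define
$$\Phi_{\rho,U}(u)=\gamma*u,\qquad\gamma(t)=\Gamma(4\rho^2t,Ua)\,\Gamma(4\rho^2t,a)^{-1}.\tag{2.3}$$
Property (b) is immediate.

For $t\ge4^{-j-1}$, the path $\gamma$ has a constant value $\gamma_\infty$, and $\gamma_\infty a=Ua$. Passing from $u$ to $\gamma*u$ multiplies $g_0$ and $g_1$ on the left by $\gamma_\infty$, and so leaves $g_0^{-1}g_1$ unchanged. Thus $h_\rho(\gamma*u)=Ua$. The paths (2.3) now telescope under composition, which proves (a).

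To prove (c), first let $1\le\rho\le2$ and let $K$ range over a ball. The function $\varphi=g_u^*\gamma^*\gamma'g_u$ of $t$ vanishes for $t\ge1$. By (2.2) and Lemma 2.4, the following are $C_b^\infty$ functions of $(\rho,u,K)$:

- the restriction of $g_u$ to $[0,1]$, in the uniform operator norm;
- the vectors $a$ and $(\exp K)a$;
- the path $\gamma^*\gamma'$, as an element of $C([0,1];\mathfrak g)$.

Hence $\varphi$ is $C_b^\infty$ in this range. For general $j$, let $(\Xi u)(t)=4^{-j}u(4^{-j}t)$. Then $2^j\Xi$ is orthogonal on $X$ and $g_{\Xi u}(t)=g_u(4^{-j}t)$. Consequently
$$\varphi(\rho,u,K)=\Xi^{-1}\varphi(2^{-j}\rho,\Xi u,K),$$
and (c) follows.

If $\rho$ is a power of $2$, then $h_\rho(u)=g_u(\rho^{-2})e_0$, which is $1/\rho$-Lipschitz by (2.2). For $\gamma(t)=\Gamma(\rho^2t,b)$ and $u=\gamma*0$, we have $h_\rho(u)=b$ and $\|u\|\le C\rho$. □

## 3 Local convergence and the optimal radius

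We first construct a method whose radius grows with $m$.

**Theorem 3.1.** *Let $\mathcal H$ be any real Hilbert space, $m\ge2$, $1\le\kappa\le\infty$ and*
$$\alpha=\max\Big\{\frac{\sqrt{\log m}}7,\ \frac{\log m}{18\kappa}\Big\}.$$
*There is an $m$-point method such that, for all $F\in\mathcal F_\kappa$,*
$$\|T(x)-p\|\le\tfrac12\|x-p\|\qquad\text{whenever }\|x-p\|\le\frac{\alpha}{\beta L}.$$
*In particular, $\alpha$ is admissible. The order of convergence is at least $m+1$.*

*Proof.* Let $\beta=L=1$ and $r=\|x-p\|$. For the iteration (1.1), the Mean Value Theorem gives
$$\|y_2-p\|\le\tfrac12r^2,\qquad\|y_{k+1}-p\|\le\big(r+\tfrac12\|y_k-p\|\big)\|y_k-p\|.$$
If $r\le\frac34$, then $r+r^2/4<1$, and by induction
$$\|y_{m+1}-p\|\le\tfrac12r^2\big(r+\tfrac14r^2\big)^{m-1}\le\tfrac12r.\tag{3.1}$$

Put
$$R=\max\Big\{\sqrt{\frac{\log m}{26}},\ \frac{\log m}{13\kappa}\Big\},\qquad\Lambda=\min\{2R^2,\kappa R\}.$$
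Then $\alpha\le\frac34R$ and $13\Lambda\le\log m$. If $R<1$, the method (1.1) has the required properties by (3.1). We may therefore assume $R\ge1$ and $r\le R$.

The method first computes $d=\|F'(x)^{-1}F(x)\|$. By (2.1), $d\le r+r^2/2$. Also $\|y_2-p\|\le\|F(y_2)\|\le d^2/2$, so $r\le d+d^2/2$.

If $d\le\frac12$, the method performs (1.1). In this case $r\le\frac58$ and (3.1) applies. This case occurs whenever $r\le\frac25$, which gives the order $m+1$.

If $d>\frac12$, then $r>\frac25$, and the method follows the path $z(t)$ of Lemma 2.2. Let $N=\lceil50R^4\rceil$, $t_i=i/N$, $J=\lceil8\Lambda+1\rceil$ and $w_0=x$. Obtain $w_{i+1}$ by subtracting from $w_i$ the approximation, furnished by Lemma 2.1, to
$$F'(w_i)^{-1}\big(F(w_i)-(1-t_{i+1})F(x)\big).$$
Put $T(x)=w_N$.

Suppose that $\|w_i-z(t_i)\|\le\frac1{10}$, as holds for $i=0$. Lemma 2.2 gives $8\|w_i-x\|\le J$ and $\delta:=\|w_i-z(t_{i+1})\|\le\frac15$. The exact Newton correction has norm at most $\delta+\delta^2/2$ and leaves an error at most $\delta^2/2$. Hence
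$$\|w_{i+1}-z(t_{i+1})\|\le\tfrac12\delta^2+\tfrac14\big(\delta+\tfrac12\delta^2\big)<\tfrac1{10}.$$
By induction, $\|T(x)-p\|\le\frac1{10}<\frac r2$.

Since $1\le R\le\Lambda$, the number of function values is at most
$$N(1+2^{J+1})\le51R^4\,2^{8\Lambda+4}\le\exp(13\Lambda)\le m.\qquad\square$$

The next theorem gives the matching obstruction. It even allows the derivative to be re-evaluated near $x$.

**Theorem 3.2.** *There are absolute constants $C_0,\kappa_0,n_0$ with the following property. Let $m\ge2$, $\kappa_0\le\kappa\le\infty$, $\dim\mathcal H\ge n_0m$ and $x\in\mathcal H$. Consider a deterministic algorithm which*

- *is given $F'(x)$ and successively chooses points $z_1,\dots,z_m$;*
- *receives $F(z_i)$, and also $F'(z_i)$ if $\|z_i-x\|\le(\log m)/(\beta L)$;*
- *returns a point $\hat x$.*

*Then there is a $C^\infty$ mapping $F\in\mathcal F_\kappa$ for which*
$$0<\|x-p\|\le\frac{C_0}{\beta L}\Big(\sqrt{\log m}+\frac{\log m}\kappa\Big),\qquad\|\hat x-p\|^2=\|x-p\|^2+\|\hat x-x\|^2.$$

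*Proof.* We first build an equation whose solution lies at distance of order $D\asymp\log m$ from every point the algorithm will examine. A quadratic stretching in an unseen direction then brings the solution as close as $\sqrt D$ to the starting point. Finally, we reduce the dimension and choose the unseen direction by the resisting oracle technique of Nemirovsky and Yudin [11, 12].

*Step 1. A family of diffeomorphisms.* Let $N=4m+1$, and let $D$ be the smallest power of $2$ with $D\ge\log(2N+2)$. Then $\log m\le D\le C\log m$. Take $b,v_0$ from Lemma 2.3(c). We work in the Hilbert space $\mathcal X=\mathbb R\oplus X\oplus E$, with points $z=(s,u,y)$. Put
$$\sigma(s)=D\chi(s/D-1),\qquad\rho(s)=1+\int_{-\infty}^{s-2D}\chi(\tau)\,d\tau.$$
Choose $s_0\in(2D,3D]$ with $\rho(s_0)=D$. Then $\sigma(s_0)=D$. By Lemma 2.5(d), choose $u_0$ with $h_D(u_0)=b$ and $\|u_0\|\le CD$. Set $\zeta=(s_0,u_0,0)$.

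Let $Q$ be any orthogonal operator on $E$ which is the identity on $V_0$. It will be specified in Step 5, and no constant will depend on it. Put
$$v=Qv_0,\qquad\bar v=(0,0,v),\qquad Y(z)=\langle z,\bar v\rangle,$$
$$W(z)=\rho(s)+|Y(z)|,\qquad Z(z)=|Y(z)|+D\,|\langle h_D(u),v\rangle|.$$
Both $W$ and $Z$ are 2-Lipschitz. Also $Z(0)=0$, because $h_D(0)=e_0\in V_0$. Define
$$K(z)=\Big(1-\chi\Big(\frac{Y(z)^2}{\rho(s)^2}\Big)\Big)QK_{\sigma(s)}Q^*,\qquad G^t(z)=\big(s,\ \Phi_{\rho(s),\exp(tK(z))}(u),\ y\big).$$
Since $K$ does not depend on $u$, Lemma 2.5(a) shows that $(G^t)$ is a one-parameter group of $C^\infty$ diffeomorphisms. It preserves $W$.

Near every point with $|Y|\ge\rho(s)$, the mapping $G^t$ is the identity. On the set $|Y|\le\rho(s)$ we have $W\le2\rho$ and
$$\|K\|\le4,\qquad\|K^{(i)}\|\le C\rho^{-i},\qquad|\rho^{(i)}|\le C\rho^{1-i},\qquad i=1,2.$$
Here we used Lemma 2.3(a), together with the facts that $\sigma$ varies only where $\rho=1$ and that $\rho''\ne0$ only where $\rho\le2$. Lemma 2.5(c) and the chain rule now give, for $|t|\le1$,
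$$\|(G^t)'-I\|\le C|t|,\qquad\|(G^t)''\|\le C/W.\tag{3.2}$$
For the factor $|t|$, note that $\varphi(\rho,u,0)=0$. The bound on the mixed derivative therefore implies $\|\partial_{(\rho,u)}\varphi(\rho,u,tK)\|\le C|t|$.

*Step 2. Moving the preimage of $\zeta$.* Let $q=G^{-1}(\zeta)=(s_0,u_1,0)$. By Lemma 2.5,
$$\|u_1\|\le CD,\qquad h_D(u_1)=Q\exp(-K_D)b.$$
Thus $Z(q)\ge D/2$, $W(q)=D$ and $D\le\|q-D\bar v\|\le CD$.

At the point $(1-t)q+tD\bar v$, where $0\le t\le1$, each of $Z$ and $W$ is at least $\max\{tD,\ D/2-CtD\}$. Hence there is an absolute $\varepsilon\in(0,1)$ such that, on the open $\varepsilon D$-neighbourhood $\Omega$ of the segment $[q,D\bar v]$,
$$Z\ge\varepsilon D,\qquad\varepsilon D\le W\le CD.\tag{3.3}$$

Choose a $C^\infty$ function $\psi$ which equals $1$ on the segment, vanishes outside its $\varepsilon D/2$-neighbourhood, and satisfies $\|\psi^{(i)}\|\le CD^{-i}$ for $i=0,1,2$. One may take a cutoff of the coordinate along the segment times a cutoff of the squared distance from its line.

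Let $\Theta^t$ be the flow of the vector field $\psi(z)(q-D\bar v)$. Then $\Theta^1(D\bar v)=q$. Each $\Theta^t$ preserves $\Omega$ and is the identity near every point outside $\Omega$. The variational equations give, for $|t|\le1$,
$$\|(\Theta^t)'-I\|\le C|t|,\qquad\|(\Theta^t)''\|\le C/D.\tag{3.4}$$

Fix a sufficiently large absolute integer $\ell$, and put
$$P_1=\dots=P_\ell=\Theta^{1/\ell},\qquad P_{\ell+1}=\dots=P_{2\ell}=G^{1/\ell}.$$
By (3.2)–(3.4),
$$\|P_j'-I\|\le\tfrac12,\qquad\|P_j''\|\le C/W,\qquad W\circ P_j\ge W/C,\qquad1\le j\le2\ell.\tag{3.5}$$

*Step 3. Stretching.* For a parameter $1\le k\le\sqrt D$, define
$$\lambda(t)=k\int_0^t\chi(\tau/k)\,d\tau,\qquad P_0(z)=z+\lambda(Y(z))\bar v.$$
The function $\lambda$ vanishes on $(-\infty,k/3]$, and $0\le\lambda'\le k$, $0\le\lambda''\le C$. Integrating $(\lambda'^2)'\le C\lambda'$ gives $\lambda'^2\le C\lambda$. Since $W(P_0z)\ge1+\lambda(Y(z))$, we obtain
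$$\|P_0'(z)\|^2\le C\,W(P_0z).\tag{3.6}$$

Let $t_0$ solve $t_0+\lambda(t_0)=D$. From $\lambda(t)\ge k(t-k)$ we get
$$0<t_0\le k+D/k\le2D/k.\tag{3.7}$$
The mapping
$$F_Q=P_{2\ell}\circ\dots\circ P_1\circ P_0-\zeta=G^1\circ\Theta^1\circ P_0-\zeta$$
vanishes at $t_0\bar v$.

If $Z(z)=0$, then $P_0,\dots,P_\ell$ are the identity near $z$, and so
$$F_Q(z)=\big(s,\ \Phi_{\rho(s),U}(u),\ y\big)-\zeta,\qquad U=Q(\exp K_{\sigma(s)})Q^*.\tag{3.8}$$
Since $\sigma(s)=0$ for $s\le4D/3$, we also have:
$$\text{if }Z(z)=0\text{ and }\|z\|\le D,\text{ then every }P_j\text{ is the identity near }z.\tag{3.9}$$

*Step 4. Reduction to finite dimension.* Let $M\subset\mathcal X$ be any finite-dimensional subspace containing $(1,0,0)$, $\bar v$ and $\zeta$, and let $\Pi$ be the orthogonal projection onto $M$. Then $P_0(M)\subset M$ and $W\circ\Pi=W$. The mappings $\Pi P_j:M\to M$, $1\le j\le2\ell$, therefore satisfy (3.5). As $\ell$ is absolute, their composition $P=(\Pi P_{2\ell})\circ\dots\circ(\Pi P_1)$ satisfies
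$$\|P'\|\le C,\qquad\|(P')^{-1}\|\le C,\qquad\|P''\|\le C/W.$$

Put $F_{Q,M}=P\circ P_0-\zeta$ on $M$. We have $\|(P_0')^{-1}\|\le1$, $\|P_0'\|\le2k$ and $\|P_0''\|\le C$. By (3.6),
$$\|F_{Q,M}''(z)\|\le\|P''(P_0z)\|\,\|P_0'(z)\|^2+\|P'(P_0z)\|\,\|P_0''(z)\|\le C.$$
Hence there is an absolute constant $C_1\ge1$, independent of $m,k,Q,M$, such that
$$\|(F_{Q,M}')^{-1}\|\le C_1,\qquad\|F_{Q,M}''\|\le C_1,\qquad\|F_{Q,M}'\|\le C_1k.\tag{3.10}$$

By translation and rescaling, it suffices to prove the theorem for $x=0$ and $\beta=L=C_1$. We set
$$\kappa_0=C_1^2,\qquad k=\min\{\sqrt D,\kappa/\kappa_0\},\qquad n_0=4\ell+7.$$

*Step 5. Answering the algorithm.* Extend the rules of the algorithm arbitrarily to all possible answers. We run it and report $I$ for every derivative it receives. Along the way we construct orthonormal vectors $f_1,f_2,\dots\in V_0^\perp$ and a linear isometry $\iota$ from a growing finite-dimensional subspace of $\mathcal H$ into $\mathcal X$.

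When the algorithm chooses $z_i$, extend $\iota$ so that its domain contains $z_i$, and write $\iota z_i=(s,u,y)$. Choose $f_{4i-3},f_{4i-2},f_{4i-1}$ so that
$$y,\ h_D(u),\ h_{\rho(s)}(u)\ \in\ V_0+\operatorname{span}\{f_1,\dots,f_{4i-1}\},$$
and choose one further orthonormal vector $f_{4i}$.

Consider the operators $Q$ of Step 1 with $Qe_j=f_j$ for $1\le j\le4i$. The vector $Q^*h_{\rho(s)}(u)$ is the same for all of them and lies in $V_{4i-1}$. By Lemma 2.3(b), its image under $\exp K_{\sigma(s)}$ lies in $V_{4i}$, where all these $Q$ agree. By Lemma 2.5(b), the right-hand side of (3.8) at $\iota z_i$ is therefore a vector $\eta_i$ which is the same for all these $Q$. Extend $\iota$ so that its range contains $\eta_i$, and answer $\iota^{-1}\eta_i$.

When the algorithm returns $\hat x$, extend $\iota$ to $\hat x$. Choose $f_N$ so that the last component of $\iota\hat x$ lies in $V_0+\operatorname{span}\{f_1,\dots,f_N\}$. The domain of $\iota$ now has dimension at most $2m+1$, so all the extensions were possible.

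Fix an orthogonal $Q$ which is the identity on $V_0$ and satisfies $Qe_j=f_j$ for $1\le j\le N$. Since $v\perp QV_N$, we obtain
$$Z(\iota z_i)=0,\qquad F_Q(\iota z_i)=\eta_i,\qquad\langle\iota\hat x,\bar v\rangle=0.$$

Let $M$ be spanned by the range of $\iota$, the vectors $(1,0,0)$ and $\bar v$, and the points
$$P_j\circ\dots\circ P_0(z),\qquad0\le j\le2\ell,\quad z\in\{\iota z_1,\dots,\iota z_m,t_0\bar v\}.$$
These points include $\zeta$, and
$$\dim M\le2m+3+(2\ell+1)(m+1)\le n_0m.$$
The projection $\Pi$ fixes all the listed points. Hence $F_{Q,M}(\iota z_i)=\eta_i$ and $F_{Q,M}(t_0\bar v)=0$.

Extend $\iota$ to an isometry of a subspace $\mathcal H_0\subset\mathcal H$ onto $M$. On $\mathcal H=\mathcal H_0\oplus\mathcal H_0^\perp$, define
$$F=(\iota^{-1}\circ F_{Q,M}\circ\iota)\oplus I.$$
By (3.10), $F\in\mathcal F_\kappa$. Its values at the points $z_i$ are those we reported. By (3.9), $F'(0)=I$, and $F'(z_i)=I$ whenever $\|z_i\|\le D$. This covers all reported derivatives, since $(\log m)/(\beta L)\le D$. So the algorithm, applied to $F$, returns $\hat x$.

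The zero of $F$ is $p=t_0\iota^{-1}\bar v$, which is orthogonal to $\hat x$. Finally, by (3.7),
$$0<\beta L\|p\|\le\frac{2C_1^2D}k\le2C_1^2\Big(\sqrt D+\frac{\kappa_0D}\kappa\Big),$$
and $D\le C\log m$. □

Together, the two theorems determine the order of the optimal radius.

**Corollary 3.3.** *If $m\ge2$, $\kappa_0\le\kappa\le\infty$ and $\dim\mathcal H\ge n_0m$, then*
$$\frac1{25}\Big(\sqrt{\log m}+\frac{\log m}\kappa\Big)\le\alpha_m^*(\kappa)\le C_0\Big(\sqrt{\log m}+\frac{\log m}\kappa\Big).$$

*Proof.* The first inequality follows from Theorem 3.1. For the second, apply Theorem 3.2 to one step of an arbitrary $m$-point method, and put $r=\|x-p\|$. If $T(x)\ne x$, then $T(x)\notin B(p,r)$. If $T(x)=x$, the sequence starting at $x$ is constant and does not converge to $p$. Thus no $\alpha\ge\beta Lr$ is admissible. □

Table 1 compares the radii. Its last two rows hold under the assumptions of Corollary 3.3.

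| Method | Class | Best radius, in units of $1/(\beta L)$ |
|---|---|---|
| Modified Newton | $\mathcal F_\infty$ | between $\sqrt3-1$ and $2$ |
| Best $m$-point method | $\mathcal F_\kappa$, $\sqrt{\log m}\le\kappa\le\infty$ | of order $\sqrt{\log m}$ |
| Best $m$-point method | $\mathcal F_\kappa$, $\kappa\le\sqrt{\log m}$ | of order $\kappa^{-1}\log m$ |

*Table 1: Radii of convergence with one derivative and $m$ function values per step.*

The constants have not been optimized. The method of Theorem 3.1 differs from (1.1) only for very large $m$, and its purpose is to establish the order of growth.

**Remark 3.1.** Some restriction on the position of the iterates is needed in the definition of the radius, since a suitably damped Newton method converges globally under conditions 1 and 2 (see [6, 7]). We have used the restriction in [9].

Theorem 3.2 also applies to iterations which leave the initial ball. Suppose that $\dim\mathcal H\ge n_0m(m+1)$. Regard $m$ steps of an $m$-point method as one algorithm with $m(m+1)$ queries, stopped if an iterate leaves $B(x_0,(\log m)/(\beta L))$. We obtain $F\in\mathcal F_\infty$ with $\beta L\|x_0-p\|\le C\sqrt{\log m}$ for which either one of $x_1,\dots,x_m$ leaves that ball, or $\|x_m-p\|\ge\|x_0-p\|$. This remains true for methods with memory.

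**Remark 3.2.** A condition on the dimension cannot be omitted. In $\mathbb R^n$, Lemma 2.1 can be replaced by a difference approximation of the Jacobian, at a cost of $n$ additional values. The proof of Theorem 3.1 then gives a radius at least proportional to $(m/n)^{1/4}/(\beta L)$ for $m\ge51(n+1)$.

The range of Corollary 3.3 does contain the most efficient choice of $m$ for large systems. The index $(m+1)^{1/(n^2+mn)}$ used in [9] is maximal when $(m+1)\log(m+1)=n+m$, that is, for $m\sim n/\log n$. For this $m$ and large $n$, the best radius on $\mathcal F_\infty$ has the order $\sqrt{\log n}/(\beta L)$.
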